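# The number of membership queries needed to learn k-term DNF formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix $k\ge2$. We show that exactly identifying $k$-term DNF formulas over $n$ variables, with $2^{o(n)}$ equivalence queries that propose $k$-term formulas, requires at least $(k-2.89)n$ membership queries for large $n$, and $(1-o(1))n$ when $k=2$. For every fixed $\gamma>0$, a randomized polynomial time algorithm needs only $(k-1+\gamma)n$ on average. We also show that, unless NP $\subseteq$ P/poly, polynomial time PAC learning with $k$-term hypotheses requires $(k-\frac12\log_2k-O(1))n$ membership queries. For $k=2$ the threshold is asymptotically $n$, unless RP = NP.

## 1 Introduction

Pitt and Valiant [21] proved that for $k\ge2$, the $k$-term DNF formulas cannot be PAC learned with $k$-term hypotheses in polynomial time unless RP = NP. Angluin [4] showed that membership queries remove this obstacle. Her algorithm tries polynomially many discriminants and spends at most $kn+k(k+1)/2$ membership queries on each. We ask how far this count can be reduced when counterexamples or random examples are plentiful.

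Later algorithms improve the running time or the number of equivalence queries [2,7,8,9], some by using larger hypothesis classes. The negative results in [6,11,12,20] concern a growing number of terms. For fixed $k$, the VC dimension gives a linear lower bound on the two kinds of queries together [15], but this says nothing once $n^2$ equivalence queries are allowed.

In the PAC setting, trying all sequences of answers extends the theorem of Pitt and Valiant to $O(\log n)$ membership queries. A linear bound by that route needs an exponential hardness assumption, and the usual one, the Exponential Time Hypothesis, has been refuted (see [17]). We know of no earlier linear lower bound for fixed $k$ that allows an arbitrary polynomial number of examples or counterexamples and avoids such an assumption.

Our main result is that, with $2^{o(n)}$ equivalence queries proposing $k$-term formulas, the coefficient $k$ in Angluin's count cannot be lowered by more than $2.89$, whatever the running time. We then show that a randomized algorithm can lower it by almost $1$. Finally, assuming NP $\not\subseteq$ P/poly, the hardness of PAC learning with $k$-term hypotheses persists for every coefficient below $\log_2\binom{k}{\lfloor k/2\rfloor}$. For $k=2$ the upper and lower bounds meet in both models.

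## 2 Preliminaries

### 2.1 Formulas and queries

A *membership query* asks for the value of the unknown formula $\phi$ on an assignment. An *equivalence query* proposes a DNF formula, and the teacher either confirms that it is equivalent to $\phi$ or supplies a counterexample. *Exact identification* means finding a formula equivalent to $\phi$.

A *PAC algorithm* receives $\epsilon$ and labeled examples from an arbitrary distribution. With probability at least $2/3$ it must output a $k$-term DNF formula with error less than $\epsilon$, in time polynomial in $n$ and $1/\epsilon$.

Logarithms are binary, $H$ is the binary entropy function, and implied constants may depend on $k$. Put
$$w=\lfloor k/2\rfloor,\qquad W=\binom kw,\qquad c_k=\max\{\log W,\ k-2\log e\}.$$
Thus $c_2=1$, $c_3=\log3$, and $c_k>k-2.89$ for all $k$.

### 2.2 Special notation

In the lower bounds we identify an assignment with the set $Z$ of variables to which it gives the value 0. A term that accepts two sets also accepts their union.

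Let $m=n-k$, and name the variables $Y_1,\dots,Y_k,X_1,\dots,X_m$. For a $k\times m$ Boolean matrix $M$, put
$$F_i=\{Y_j:j\ne i\}\cup\{X_v:M_{iv}=1\}.$$
Let $\phi_M$ be the monotone formula whose $i$-th term is the conjunction of the variables outside $F_i$. A set is *positive*, that is, accepted by $\phi_M$, exactly when some $F_i$ contains it. Distinct matrices give inequivalent formulas, since $\{X_v\}\cup\{Y_j:j\ne i\}$ is positive exactly when $M_{iv}=1$.

## 3 The case $k=2$

A short argument, in the manner of Angluin's approximate fingerprints [6], gives half of the correct bound. Consider a deterministic algorithm making $q$ membership queries and $Q$ equivalence queries with two terms.

For a set $A$ of variables, consider the target that accepts $Z$ when $Z\subseteq A$ or $Z\cap A=\emptyset$. Every singleton is positive, so a hypothesis rejecting one has a counterexample that eliminates no $A$. Otherwise one of its terms accepts at least $n/2$ singletons, and hence their union. This union is positive for at most $2^{n/2+1}$ sets $A$, and is a counterexample for all the others.

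Answer membership queries by majority. At most two sets $A$ may survive, so $2^{n-q}-Q2^{n/2+1}\le2$. Hence $q\ge n/2-\log(Q+1)-1$.

The algorithm is held up because it has many positive examples and does not know which terms they satisfy. In general we shall renew the supply of such examples whenever it runs low, and show that doing so reveals little.

## 4 Main result

**Theorem 1** *Fix $k\ge2$, and let $s,Q\ge1$. Suppose a possibly randomized algorithm always exactly identifies monotone $k$-term DNF formulas, and its equivalence queries are DNF formulas with at most $s$ terms. Suppose that for every target and teacher it makes, in expectation, at most $Q$ equivalence queries and $q$ membership queries. Then*
$$q\ge c_kn-O\big(\sqrt{sn\log 2Q}\big).$$

The error is $o(n)$ whenever $s\log2Q=o(n)$. In particular, the bound holds for polynomially many hypotheses with $o(n/\log n)$ terms each.

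### 4.1 The teacher

The teacher knows $M$ and keeps a *record* of true statements about it. It also keeps sets $K_i\subseteq F_i$, initially $K_i=\{Y_j:j\ne i\}$.

To *locate* $Z$, it records the least $i$ with $Z\subseteq F_i$ and replaces $K_i$ by $K_i\cup Z$. If there is no such $i$, it records that $Z$ is negative. A set is *open* if it has been recorded as positive but lies in no $K_i$. All columns are initially *live*. Choices below are made by a fixed rule.

**The subprocedure SURVEY**

1. While there is an open set, locate one.
2. For every live column $v$, record whether
$$Z_v=\{X_v\}\cup\{Y_i:X_v\in K_i\}$$
is positive. If it is not, $v$ ceases to be live.

The teacher answers a membership query and records the answer. Let $b\ge1$ be a parameter. Given an equivalence query $\psi$, the teacher repeatedly applies the first applicable rule until it has replied.

**The rules for an equivalence query**

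1. If no column is live, reply correctly, using the first counterexample if one exists.
2. If at most $b$ sets are open, call SURVEY.
3. If $\psi$ rejects an open set, return that set.
4. Choose a term of $\psi$ that accepts more than $b/s$ open sets, and locate their union. If the union is negative, return it.

The term in rule 4 exists by averaging, and it accepts the union. Thus all replies are correct.

Let $r_v$ be the number of rows $i$ with $X_v\in F_i\setminus K_i$. Then $Z_v$ is positive exactly when $r_v\ge1$.

**Lemma 2** *While $v$ is live, $r_v$ strictly decreases from one execution of step 2 of SURVEY to the next. There are at most $k+1$ surveys. If $q'$ membership queries are made, rule 4 finds a positive union at most $(q'+km)s/b$ times.*

If $Z_v$ is positive, then after step 1 of the next survey it lies in some $K_i$. Hence $Y_i\notin Z_v$, so $X_v$ was not in $K_i$ when $Z_v$ was formed. This gives the first assertion, and the second follows because $r_v\le k$.

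At most $q'+km$ sets are ever open. Each positive union closes more than $b/s$ of them permanently. Lemma 2 follows.

In particular, the teacher always replies. When no column is live, every $K_i$ equals $F_i$. Hence every reply, including one under rule 1, is determined by the record and the query.

### 4.2 What a survey reveals

Fix the algorithm's coins. The record so far determines which question the next entry answers. Therefore the matrices that produce a given initial record are exactly those that satisfy its statements.

For a random $M$, let $\epsilon_v$ be the conditional probability that $r_v=0$, given the record at the start of step 2 of a survey.

**Lemma 3** *Let $M$ be uniform over all matrices. For each $v$, the expected sum of $H(\epsilon_v)$ over the surveys at which $v$ is live is at most $2\log e$.*

An entry saying that a set is negative is a conjunction of conditions on individual rows. So is an entry naming the least row that contains a set. Every other entry says that some set is positive. At the start of step 2 no set is open, so these entries are implied by the others. Consequently the rows are conditionally independent.

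Thus $r_v$ is a sum of independent bits, with means $p_i$, say. If $\epsilon_v=\prod_i(1-p_i)$ is nonzero, then
$$\Pr[r_v=1]=\epsilon_v\sum_i\frac{p_i}{1-p_i}\ge\epsilon_v\sum_i\ln\frac1{1-p_i}=\epsilon_v\ln\frac1{\epsilon_v}.$$
Also $(1-\epsilon_v)\ln\frac1{1-\epsilon_v}\le\epsilon_v$. Adding these inequalities gives
$$H(\epsilon_v)\le(\log e)\Pr[r_v\le1\mid\text{record}],$$
which holds for $\epsilon_v=0$ as well. By Lemma 2, in any run there are at most two surveys at which $v$ is live and $r_v\le1$. Taking expectations establishes Lemma 3.

### 4.3 Counting records

Let $M$ be uniform over a set $\mathcal M$ of matrices. Give each entry of the record a weight.

| Entry | Weight |
|---|---|
| Answer to a membership query | $1/2$ |
| Row found in step 1 of SURVEY | $1/k$ |
| Answer in step 2 of SURVEY | Its probability given the record at the start of that step |
| Negative union in rule 4 | $Q/(Q+1)$ |
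| Row found in rule 4 | $1/(k(Q+1))$ |

At each point the weights of the possible next entries sum to at most 1. Let $\mu(M)$ be the product of the weights in the complete record. That record determines the output, and hence $M$. Therefore $\sum_M\mu(M)\le1$, and Jensen's inequality gives $\log|\mathcal M|\le\mathbb E\log(1/\mu(M))$.

Average over the coins, and use Lemma 2 and $Q\log(1+1/Q)\le\log e$. We obtain
$$\log|\mathcal M|\le q+(k+1)b\log k+\Sigma+\log e+\frac{(q+km)s}{b}\log\big(k(Q+1)\big),$$
where $\Sigma$ is the expected sum of $H(\epsilon_v)$ over all surveys and live columns. We may assume $q\le kn$. Taking $b=\lceil\sqrt{sn\log2Q}\rceil$ gives
$$q\ge\log|\mathcal M|-\Sigma-O\big(\sqrt{sn\log2Q}\big).$$

If $\mathcal M$ contains all matrices, then $\log|\mathcal M|=km$, and $\Sigma\le2m\log e$ by Lemma 3. If $\mathcal M$ consists of the matrices with $w$ ones in each column, then $\log|\mathcal M|=m\log W$. In this case the record determines every $r_v$, so $\Sigma=0$. These two choices give Theorem 1.

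### 4.4 An example

Let $k=3$, and let column $v$ be $(1,1,0)$. The first survey records that $\{X_v\}$ is positive. Once this set is located in row 1, the next survey records that $\{X_v,Y_1\}$ is positive. Once that set is located in row 2, the next records that $\{X_v,Y_1,Y_2\}$ is negative.

If $M$ is uniform and nothing else about the column has been recorded, these entries have probabilities $7/8$, $3/4$ and $1/2$. With more rows, the early entries are nearly certain. They reveal almost nothing, yet each obliges the algorithm to find another row.

## 5 An upper bound

**Theorem 4** *Fix $k\ge2$ and $\gamma>0$. There is a randomized algorithm that always exactly identifies $k$-term DNF formulas, proposes only $k$-term formulas, and runs in expected polynomial time. For large $n$, its expected number of membership queries is at most $(k-1+\gamma)n$.*

### 5.1 The learning algorithm

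An *implicant* of a formula is a term that implies it. It is *prime* if no literal can be removed. Write $\phi$ as a disjunction of at most $k$ prime implicants $t_i$.

Every prime implicant of a DNF formula consists of the literals that occur without their complements in some subset of its terms [16]. So a formula with $p$ terms has at most $2^p$ prime implicants. For fixed $p$, we can find in polynomial time an assignment satisfying a given term and falsifying the formula, if there is one, by trying all choices of one literal from each term. We can therefore list the prime implicants.

As in [4], the *sensitive set* $S(a)$ of a satisfying assignment $a$ consists of the literals true at $a$ whose flipping falsifies $\phi$.

Choose a small constant $\rho>0$ and an integer $r_0$ with $k^2(1-\rho)^{r_0}\le\rho$. Put $r=kr_0+k$. An *attempt* starts with an empty set $T$ of prime implicants of $\phi$. It performs the following steps $k-1$ times, and then step 1 once more. Attempts are repeated until an equivalence query is answered *yes*.

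1. For each $T'\subseteq T$ with $|T'|\le k-1$, repeatedly propose the disjunction of $T'$ and a term $t$. Initially $t$ is absent. Afterwards it consists of the literals true in all counterexamples received for $T'$. Abandon $T'$ at the first negative counterexample.
2. Find an assignment $a$ that satisfies $\phi$ but no term of $T$.
3. Put each variable in a set $R$ independently with probability $\rho$. Abandon the attempt if $|R|>2\rho n$. Starting from $a$, flip the variables of $R$ in turn, keeping a flip when $\phi$ stays true. Call the result $a'$.
4. Find $S(a')$ with $n$ membership queries.
5. A *candidate* is $S(a')$ together with at most $r$ further literals true at $a'$. Add to $T$ the minimal candidates that are implicants of $\phi$.

Step 3 is a short version of the sweeps in [2,8]. Step 2 uses a certificate of the kind studied in [12].

### 5.2 Analysis

A term added in step 5 is prime. Minimality prevents the removal of a further literal, and sensitivity prevents the removal of a literal of $S(a')$. Thus $|T|\le2^k$.

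Step 1 makes at most $n+2$ queries for each $T'$. It succeeds if $T'$ contains all but at most one of the $t_i$, because $t$ then always implies the missing term.

**Lemma 5** *Steps 2 and 5 can be carried out in polynomial time with $O(\log n)$ membership queries, unless an equivalence query is answered yes.*

Let $h$ be the disjunction of $T$. If $h$ is equivalent to a disjunction of at most $k$ of its prime implicants, propose that formula. Any counterexample serves as $a$.

Otherwise, for each set of at most $k$ prime implicants of $h$, choose an assignment satisfying $h$ and none of them. These assignments form a set $A$ of constant size. For each nonempty $A'\subseteq A$, let $t(A')$ consist of the literals true throughout $A'$. If $t(A')$ does not imply $h$, query an assignment that satisfies $t(A')$ and falsifies $h$.

Suppose all answers are negative, and let $A_i$ be the part of $A$ satisfying $t_i$. For nonempty $A_i$, the term $t(A_i)$ implies $\phi$, so it must imply $h$, and hence some prime implicant of $h$. Then at most $k$ prime implicants of $h$ cover $A$, contrary to the choice of $A$. So some answer is positive and supplies $a$.

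For step 5, construct in polynomial time $O(\log n)$ assignments that show every pattern on every $r+k$ variables [18]. Force $S(a')$ to be true in each, and query them. Suppose a candidate accepts a negative assignment. Apart from $S(a')$, this is witnessed by the candidate's further literals and one false literal from each $t_i$. So the candidate accepts a negative assignment among those queried. This identifies the implicants and establishes Lemma 5.

**Lemma 6** *With probability at least $1-(k+1)\rho-o(1)$, steps 3 to 5 add a new term $t_i$ to $T$.*

For each term false at $a$, select one variable on which it is false. With the stated probability, $|R|\le2\rho n$, the set $R$ avoids the selected variables, and $R$ meets the variables of every difference $t_i\setminus t_j$ of size greater than $r_0$.

In that event the set of satisfied terms only shrinks during step 3. Let $t_i$ and $t_j$ be true at $a'$. A variable of $R$ occurring in $t_i$ had its flip rejected, so the same literal occurs in $t_j$. Hence $|t_i\setminus t_j|\le r_0$.

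We have $S(a')\subseteq t_i$. A literal common to all the terms true at $a'$ is sensitive unless flipping it makes another term true, and each other term accounts for at most one such literal. Thus $|t_i\setminus S(a')|\le r$, and $t_i$ is added. It is new because $a$ satisfies it. Lemma 6 follows.

For large $n$, an attempt therefore succeeds with probability at least $1-k^2\rho$. It makes at most $(k-1)(1+2\rho)n+O(\log n)$ membership queries. A sufficiently small $\rho$ gives Theorem 4.

A single attempt, with equivalence queries replaced by sampling as in [5], is a PAC algorithm making at most $(k-1+\gamma)n$ membership queries.

## 6 The stochastic setting

With unlimited time, PAC learning needs no membership queries, so a lower bound must now be computational.

**Theorem 7** *Fix $k\ge2$ and $0<\gamma<1$. Suppose there is a PAC algorithm for monotone $k$-term DNF formulas that outputs $k$-term DNF formulas and, for large $n$, makes at most $(\log W-\gamma)n$ membership queries. Then NP $\subseteq$ P/poly. If $k=2$, then RP = NP.*

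Each row of $M$ will encode a solution of an instance of 3SAT. The algorithm must recover solutions for all rows, but its queries will reveal nothing about one of them. Put $\delta=\gamma/(2k)$ and $\theta=1/(10k)$.

### 6.1 Hiding a solution

The next lemma is a form of security against random probing [1,3]. We prove the version we need, using Kilian's randomization [13].

**Lemma 8** *There is a constant $d\ge2$ with the following property. Given a 3CNF formula $\chi$ of sufficiently large bit length $\ell$, and $N\ge\ell^d$, we can construct in time polynomial in $N$ a system $\Gamma$ of constraints on $N$ bits, each involving at most $d$ bits, and a polynomial time sampler for a distribution $D^0$ on $\{0,1\}^N$, such that:*

1. *Any solution of $\Gamma$ yields a satisfying assignment of $\chi$ in polynomial time.*
2. *Any satisfying assignment of $\chi$ yields a polynomial time sampler for a distribution $D^1$ on solutions of $\Gamma$. For all but a fraction $\theta$ of the sets of $\nu=\lfloor(1-\delta)N\rfloor$ positions, $D^0$ and $D^1$ have the same marginal.*

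Call a system *simple* if each constraint has at most three variables, each variable occurs in one, two or three constraints, and one constraint is marked. A *near-solution* satisfies the unmarked constraints.

Express a circuit for $\chi$ as a simple system $\Gamma_0$, with variables for wires and their copies. Mark the constraint saying that the output is 1. Every input extends to a near-solution.

We refine a simple system as follows. Replace each variable by four *shares* whose sum modulo 2 is its value. Replace each constraint by a gadget, which we describe for three variables; smaller constraints are treated in the same way. Let $P\subseteq\mathbb F_2^3$ be the allowed set. Write the triple of values as $z=\sum_{j=1}^{12}u_je_j$, where the $u_j$ are the shares and the $e_j$ are the appropriate unit vectors.

The gadget holds, in binary, permutations $\alpha_0,\dots,\alpha_{12},\beta_1,\dots,\beta_{12}$ of $\mathbb F_2^3$, a point $a$, and a set $A$. It has the following tests, each of which also checks that its data are well formed:

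- $a=\alpha_0(0)$;
- $A=\alpha_{12}(P)$;
- for each $j$ separately, $\beta_j(\alpha_{j-1}(x))=\alpha_j(x+u_je_j)$ for all $x$;
- $\beta_{12}\cdots\beta_1(a)\in A$.

Given the other tests, the last says that $z\in P$. Express the tests by circuits, copying variables as needed, with each share entering the gadget through just one constraint. In the gadget of the marked constraint, mark the assertion of the last test. The new system is simple. Each gadget has at most $c$ constraints, for an absolute constant $c$. In a near-solution, the variables of each constraint are determined by the data of a single test.

Extend a near-solution by choosing the shares uniformly subject to their sums, choosing the $\alpha_j$ independently and uniformly, and computing the rest. This preserves near-solutions and solutions. Given the shares, the gadgets are independent.

In an unmarked gadget, the distribution of the data of any one test depends on at most one share. This is immediate except for the last test. For that test, $\alpha_0,\beta_1,\dots,\beta_{12}$ are independent and uniform, $a=\alpha_0(0)$, and $A=\beta_{12}\cdots\beta_1\alpha_0(P+z)$. Since $0\in P+z$, the distribution depends only on $|P|$.

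Let $E'$ be a set of new constraints avoiding the marked gadget. Let $E$ consist of the old constraints whose gadgets contain at least two members of $E'$. Then the distribution of the variables of $E'$ depends only on the values of the variables of $E$. Indeed, at most three of the four shares of any other old variable matter, and those are uniform.

Refine $L=\lceil\log|\Gamma_0|\rceil$ times, obtaining systems $\Gamma_1,\dots,\Gamma_L$ of polynomial size. To form $\Gamma$, split each variable of $\Gamma_L$ into $t$ random shares, apply the constraints directly to their sums, and pad with unused zero bits. The first assertion follows by summing shares. Let $D^1$ be the random extension of the satisfying assignment, and $D^0$ that of the all-zero input.

For a set $S$ of positions, let $E_L$ consist of the constraints of $\Gamma_L$ having a variable all of whose $t$ shares lie in $S$. Derive $E_{j-1}$ from $E_j$ as $E$ was derived from $E'$. By induction, the marginals on $S$ agree if $E_0$ is empty and no $E_j$ with $j\ge1$ meets the marked gadget.

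Include each position in $S$ independently with probability $1-\delta/2$. Choosing one variable from each of $u$ constraints gives at least $u/3$ distinct variables. So any $u$ given constraints all belong to $E_L$ with probability at most $p_L^u$, where $p_L=3(1-\delta/2)^{t/3}$. Gadgets have disjoint sets of constraints, so the same bound holds for $E_{j-1}$ with $p_{j-1}=c^2p_j^2$.

Choose the constant $t$ so that $c^2p_L\le1/2$ and $(2c+1)p_L\le\theta/2$. Then $p_{j-1}\le p_j/2$, and the marginals differ with probability at most
$$|\Gamma_0|p_0+c\sum_{j\ge1}p_j\le\theta/2.$$
Differing marginals persist on supersets, and $|S|\ge\nu$ with probability at least $1/2$. This establishes Lemma 8.

### 6.2 The sample

Let $N$ be the least power of two with $N\ge\ell^d$. Let $C$ be a sufficiently large constant multiple of $kW$. Put $B=C\log N$ and $m=BN$.

Divide the columns into $N$ blocks of size $B$. A *segment* is the part of one row in one block. Let $\Omega$ consist of the matrices with $w$ ones in every column and $Bw/k$ ones in every segment. Using each of the $W$ possible columns equally often in each block shows that
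$$|\Omega|\ge\big(W^B/(B+1)^W\big)^N.$$

For each segment $x$, choose a table $g_x:\{0,1\}^B\to\{1,\dots,N\}\times\{0,1\}$. Its values are *symbols*, each consisting of an address and a bit. The tables have polynomial size. Write $g(M)$ for the resulting $k\times N$ array. A row of the array *solves* $\Gamma$ if its addresses are distinct and assigning each bit to its address gives a solution.

**Lemma 9** *Given $g$ and a system from Lemma 8 for each row, we can construct a labeled sample in polynomial time with two properties. If $M\in\Omega$ and every row of $g(M)$ solves its system, then $\phi_M$ is consistent with the sample. Any consistent $k$-term DNF formula yields such an $M$ in polynomial time.*

Write $A_i=\{Y_j:j\ne i\}$. The sample contains:

1. Each $A_i$, positive, and $\{Y_1,\dots,Y_k\}$, negative.
2. Each set of one $X_v$ and $w-1$ of the $Y_i$, positive.
3. Each $A_i\cup Z$, negative, where $Z$ has $Bw/k+1$ variables from one block.
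4. Each $A_i\cup Z$, negative, where $Z$ is the set of ones in a choice of values of weight $Bw/k$ for at most $d$ segments of row $i$, whose symbols repeat an address or violate a constraint of that row's system.

The size is polynomial. The first property follows directly, since only $F_i$ can contain $A_i$.

In a consistent formula no term accepts two of the $A_i$, since their union is negative. Number the terms so that the $i$-th accepts $A_i$. It must contain $Y_i$, and it contains no $\neg X_v$. Set $M_{iv}=1$ when it omits $X_v$. Item 2 forces at least $w$ ones per column, and item 3 allows at most $Bw/k$ per segment. Counting the ones in a block gives $M\in\Omega$. Item 4 now forces each row to solve its system, as Lemma 9 requires.

### 6.3 Cells

We follow the queries with the density-restoring partition of Göös, Pitassi and Watson [10]. A *cell* is a nonempty $V\subseteq\Omega$ with a set $J$ of *fixed* segments on which its matrices agree. We require that, for uniform $M\in V$, any $u$ other segments take any given values with probability at most $N^{-16u}$.

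The set $\Omega$ is a cell with no fixed segments. Its blocks are independent, and a segment is uniform on $\binom B{Bw/k}\ge2^{B/2}\ge N^{16k}$ values.

Given a cell $V$ and a decision tree of membership queries of depth at most $\log N$, define its *children* as follows. For each leaf, let $A$ be the set of matrices of $V$ that reach it. Choose a maximal set $J'$ of unfixed segments, possibly empty, on which at least a fraction $N^{-16|J'|}$ of $A$ take some common value. Remove the matrices with that value as a child with fixed set $J\cup J'$. Repeat until $A$ is empty, breaking ties by a fixed rule. Maximality makes every child a cell.

A deterministic algorithm making at most $q=\lfloor(\log W-\gamma)n\rfloor$ queries thus defines a tree of cells with root $\Omega$ and depth $R=\lceil q/\log N\rceil$. The final cell determines its run.

A cell in such a tree is specified by the queries, answers and child numbers on its path. Over all algorithms, there are therefore only $2^{O(n^2)}$ of these *reachable* cells. There are also only $2^{O(n^2)}$ decision trees of depth $\log N$.

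**Lemma 10** *For uniform $M\in\Omega$ and large $N$, the final cell has more than $(1-\delta)kN$ fixed segments with probability at most $(4N)^{-kN}$.*

Put $\Delta(V)=B(kN-|J|)-\log|V|$. This is nonnegative, and $\Delta(\Omega)\le(k-\log W+o(1))BN$.

In one round, let $A$ be the remaining set just before the child containing $M$ is removed, and put $\xi=\log(|V|/(N|A|))$. Then $\Delta$ increases by at most
$$\log N+\xi-(B-16\log N)|J'|.$$
For each of the at most $N$ leaves, at most $a$ matrices are removed once $|A|\le a$. Hence $\Pr[\xi\ge x\mid V]\le2^{-x}$, which gives $\mathbb E[2^{\xi/2}\mid V]\le2$.

By Markov's inequality, except with the stated probability, the sum of the $\xi$ over all rounds is at most $2R+2kN\log4N$. Since $R=o(n)$, the final cell then satisfies
$$(1-16/C)B|J|\le(k-\gamma+2k/C+o(1))BN.$$
For large $C$ this gives $|J|\le(k-\gamma/2)N$, which is Lemma 10.

Say that an array $\sigma$ of symbols *agrees* with a cell if it equals $g(M)$ on the fixed segments, for $M$ in the cell.

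**Lemma 11** *Fix $2^{O(n^2)}$ pairs $(V,f)$, where $V$ is a cell and $f:V\to[0,1]$. Choose all table entries independently and uniformly. With probability $1-o(1)$, for every pair and every $\sigma$ agreeing with $V$,*
$$\Big|(2N)^{kN-|J|}\,\mathbb E_{M\in V}\big[f(M)\mathbf 1_{g(M)=\sigma}\big]-\mathbb E_{M\in V}f(M)\Big|\le\eta,\qquad\eta=N^{-4}.$$

Identify the symbols with bit vectors, and expand the indicator in characters $\omega_x$, one for each unfixed segment. The trivial characters contribute $\mathbb Ef$. A choice with $u\ge1$ nontrivial characters contributes, up to sign,
$$G=\mathbb E_{M\in V}\Big[f(M)\prod_x\omega_x(g_x(M_x))\Big].$$
This is a multilinear polynomial of degree $u$ in the independent uniform signs $\omega_x(g_x(a))$. Its coefficients are nonnegative, sum to at most 1, and are each at most $N^{-16u}$. So $\|G\|_2\le N^{-8u}$.

Bonami's inequality [19, Chapter 9] states that such a polynomial satisfies $\|G\|_p\le(p-1)^{u/2}\|G\|_2$ for $p\ge2$. Taking $p=N^3$ gives
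$$\Pr\big[|G|>2N^{-6.5u}\big]\le2^{-N^3}.$$
There are $2^{o(N^3)}$ choices of a pair and characters, so with probability $1-o(1)$ none of these events occurs. The total error is then at most $\sum_{u\ge1}2(2kN^2)^uN^{-6.5u}\le\eta$. Lemma 11 follows.

### 6.4 The reduction

Let $\chi_1,\dots,\chi_k$ be satisfiable formulas of length $\ell$. Apply Lemma 8 to each, using its lexicographically first satisfying assignment, to obtain a system and distributions $D_i^0,D_i^1$.

**The real experiment**

1. Choose $g$ at random and construct the sample.
2. For each $i$, independently draw $z_i$ from $D_i^1$ and a uniform permutation $\pi_i$ of $\{1,\dots,N\}$. Put $\sigma_{ij}=(\pi_i(j),z_i(\pi_i(j)))$.
3. Draw $M$ uniformly from $\{M\in\Omega:g(M)=\sigma\}$, stopping if this set is empty. This can be done block by block in polynomial time.
4. Run the PAC algorithm on the uniform distribution over the labeled sample, with $\epsilon$ the reciprocal of its size. Answer membership queries by $\phi_M$, and enforce the time and query bounds.

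The experiment *succeeds* if the output is a $k$-term formula consistent with the sample. *Experiment $i$* is the same, except that $z_i$ is drawn from $D_i^0$. It can be run without a solution of $\chi_i$.

**Lemma 12** *For large $\ell$, some experiment $i$ succeeds with probability at least $1/(3k)$.*

Call a set $S$ of addresses *safe* for row $i$ if $D_i^0$ and $D_i^1$ have the same marginal on it. For $|S|\le\nu$, let $\Phi_i(S)$ be the probability that a uniform superset of $S$ of size $\nu$ is unsafe. For larger $S$, put $\Phi_i(S)=0$. Then $\Phi_i(\emptyset)\le\theta$.

Apply Lemma 11 to every reachable cell $V$, with the function $1$ and with the following functions. For each decision tree of depth at most $\log N$, row $i$ and permutation $\pi$, take $f(M)=\Phi_i(\pi(I))$. Here $I$ is the set of blocks whose segment in row $i$ is fixed in the child containing $M$. This family has size $2^{O(n^2)}$ and does not depend on $g$.

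Fix a $g$ satisfying the conclusion of Lemma 11. Then step 3 never stops. If $\sigma$ agrees with $V$,
$$\Pr[M\in V\mid\sigma]=(1\pm3\eta)(2N)^{|J|}\frac{|V|}{|\Omega|},\tag{1}$$
$$\mathbb E[f(M)\mid M\in V,\sigma]\le\mathbb E_{M\in V}f(M)+3\eta.\tag{2}$$
If $\sigma$ does not agree with $V$, the probability in (1) is zero.

Fix also the algorithm's coins and examples, which are independent of $\sigma$ and $M$ given $g$. This fixes a tree of cells.

Lemma 11 for $\Omega$ shows that conditioning on $g(M)=\sigma$ multiplies any probability by at most $2(2N)^{kN}$. By Lemma 10, with probability $1-o(1)$ some row has at most $\nu$ fixed segments in the final cell.

Let $S_i(V)$ be the set of addresses of the fixed segments in row $i$. We claim that in the real experiment the expectation of $\Phi_i(S_i(V))$ grows by at most $11\eta$ per round.

By (1), the distribution of $\sigma$ given $M\in V$ is pointwise at most $1+7\eta$ times its distribution given only that it agrees with $V$. Under the latter, $\pi_i$ is uniform subject to its values on the fixed blocks of row $i$. For each individual $M\in V$, the average of $\Phi_i(\pi_i(I))$ over such permutations is $\Phi_i(S_i(V))$ if $|I|\le\nu$, and zero otherwise. By (2), the expected next value is at most
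$$(1+7\eta)\big(\Phi_i(S_i(V))+3\eta\big),$$
which proves the claim.

An unsafe set of size at most $\nu$ has $\Phi_i=1$, and $R\eta=o(1)$. So row $i$ ends with such a set with probability at most $\theta+o(1)$.

Now average over $g$, the coins and the examples. The real experiment succeeds with probability at least $2/3-o(1)$, by Lemma 9 and the PAC guarantee. So with probability at least $2/3-k\theta-o(1)\ge1/2$, the tables satisfy Lemma 11, the experiment succeeds, and some row ends with a safe set. For some particular row $i$, this has probability at least $1/(2k)$.

If $S_i(V)$ is safe, the probability that $\sigma$ agrees with $V$ is the same in the real experiment and in experiment $i$. By (1), the probabilities of reaching $V$ differ by a factor $1+o(1)$. Given $g$, the coins and the examples, the final cell determines success. This establishes Lemma 12.

By Lemmas 8 and 9, success in experiment $i$ solves $\chi_i$. Thus among any $k$ satisfiable formulas of length $\ell$, one can be solved with probability at least $1/(3k)$ from the first solutions of the others. We finish with a covering argument like that of Ko [14].

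Let $U$ be any nonempty set of satisfiable formulas of length $\ell$. Some index $i$ works for a fraction $1/k$ of the tuples in $U^k$. By averaging, some fixed choice of the other $k-1$ formulas works for a fraction $1/k$ of $U$. Store $i$, those formulas and their solutions as advice, and remove the formulas they solve from $U$.

Starting from all satisfiable formulas of length $\ell$, we exhaust $U$ in $O(\ell)$ steps. Repeating the experiments and fixing their coins gives circuits of polynomial size for 3SAT. Hence NP $\subseteq$ P/poly.

If $k=2$, the second row of a matrix in $\Omega$ is the complement of the first. Give tables and a system only to the first row, and count only its $N$ segments. The proofs above apply with $N$ segments in place of $kN$. In Lemma 10 we now have $\Delta(\Omega)=o(n)$ and
$$(1-16/C)|J|\le(1-\gamma+2/C+o(1))N,$$
so $|J|\le\nu$. Experiment 1 therefore succeeds with constant probability, and it needs no advice. Thus RP = NP, and both parts of Theorem 7 are established.

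## 7 Remarks

Complementing targets and hypotheses gives the same bounds for $k$-clause CNF formulas.

Some restriction on hypotheses is necessary in Theorems 1 and 7. With CNF hypotheses having at most $k$ literals per clause, $k$-term DNF formulas can be learned in polynomial time with no membership queries [5,21].

For $k\ge3$ we have not determined the exact coefficient of $n$. For exact identification in randomized polynomial time it lies between $c_k$ and $k-1$. For PAC learning it lies between $\log W$ and $k-1$, unless NP $\subseteq$ P/poly.
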